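# On the expected size of the Pareto front for arbitrary functions of a fixed number of perturbed linear forms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multicriteria problem on an arbitrary set $X\subseteq\{-K,\dots,K\}^n$ is considered. One criterion is arbitrary, and each of the others is an arbitrary Borel function of its own group of linear forms. The coefficients of the $D$ forms are independent random numbers in $[-1,1]$ whose densities have total variation at most $\phi$. We prove that, for fixed $D$, the expected size of the Pareto front is at most $\phi^D$ times a polynomial in $nK$. No monotonicity, convexity or continuity is required. For absolute values and norms we obtain a polynomial bound whose degree depends only on the number of criteria, and a probabilistic lower bound on the stability of the lexicographic optimum.

**Keywords:** multicriteria integer optimization, Pareto front, smoothed analysis, absolute values of linear functions, lexicographic optima, stability.

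## 1. Introduction

A multicriteria decision is usually made by selecting a point of the Pareto front, for instance by a lexicographic rule or by aspiration levels. The size of the front affects both the cost of this choice and its reliability. In discrete problems the front may be exponentially large. Its points may then lie so close together that a tiny error in the data changes the decision.

Emelichev, Gurevsky and Kuzmin (2010) studied stability for the criteria $|C_ix|$, the residuals of a system of integer linear equations. They characterized five types of stability of the lexicographic set through collinearity of solutions. Stability radii in the Boolean case had been estimated by Gurevskii and Emelichev (2006) and Emelichev and Gurevsky (2007). These results concern a given matrix. Here we ask what happens for a typical one: how many approximate solutions compete, and how large a perturbation does the chosen solution survive?

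For linear criteria such questions are answered by smoothed analysis (Spielman and Teng, 2004), in which arbitrary coefficients are subjected to small random noise. Polynomial bounds on the expected number of Pareto optima were proved by Beier and Vöcking (2004) and Beier et al. (2007) for two criteria, and by Röglin and Teng (2009) for any fixed number. Consider Boolean variables, one arbitrary criterion and $m$ linear criteria with coefficient densities at most $\phi$. Moitra and O'Donnell (2012) obtained the bound $O(n^{2m}\phi^{m(m+1)/2})$, and Brunsch and Röglin (2015) obtained $O(n^{2m}\phi^m)$ for unimodal densities. Lower bounds are due to Brunsch et al. (2014), and Röglin (2020) gives a survey. Typical stability for linear data was established by Beier and Vöcking (2006) and Röglin and Vöcking (2007).

The upper bounds above use the fact that changing a coefficient translates a criterion rigidly on a part of the feasible set. This fails already for $|C_ix|$, and we know of no earlier polynomial bound for that case.

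Our main result, Theorem 1, shows that the shape of the criteria plays no role. Let each perturbed criterion be **any Borel function** of its own group of linear forms, with $D$ forms in total. Assume that the variables are integers bounded by $K$, and that the coefficients are independent, lie in $[-1,1]$ and have densities of total variation at most $\phi$. Then the expected size of the Pareto front is at most

$$A_D\,\phi^D(nK)^{150D^2},$$

where $A_D$ depends only on $D$. The exponent of $\phi$ is optimal. For linear criteria the earlier bounds have a much better exponent of $n$. The point of the present bound is that it holds uniformly over all functions, including periodic, rapidly oscillating and discontinuous ones.

The proof compares the values $Cx$ with independent random points. A direct second moment estimate fails, because exponentially many values just outside a small window can outweigh those inside it. The main new step, Lemma 2, rules out such abrupt changes of density. We hash the solutions into polynomially many groups by a random integer matrix, cap the contribution of each group, and move the groups rigidly against one another. A self-bounding recursion over scales then controls the expectation.

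Several ingredients are classical. We use the majorant form of the large sieve (see Montgomery, 1978), universal hashing (Carter and Wegman, 1979), the Rademacher–Menshov dyadic argument, and the partition of integer points into spheres (Behrend, 1946). Moment estimates for minima under limited independence appear in Broder et al. (2000) and Knudsen and Stöckel (2015). The idea that nearby values of random linear forms behave independently was put forward by Bauke and Mertens (2004). All the statements that we need are proved below.

## 2. Basic definitions and notations

Let $n,K,m$ be positive integers and let $X\subseteq\{-K,\dots,K\}^n$ be nonempty. The rows of $C\in\mathbf R^{D\times n}$ are divided into disjoint nonempty blocks $C_1,\dots,C_m$. We minimize over $X$ an arbitrary function $f_0:X\to\mathbf R$ and the criteria

$$f_i(x,C)=g_i(C_ix),\qquad i=1,\dots,m,$$

where the $g_i$ are real Borel functions. A fixed right-hand side can be included in $g_i$.

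The *Pareto front* $F(C)$ is the set of coordinatewise minimal vectors among $(f_0(x),f_1(x,C),\dots,f_m(x,C))$, $x\in X$.

We call a random matrix $C$ *$\phi$-perturbed* if its entries are independent and each has a density that vanishes outside $[-1,1]$ and has total variation at most $\phi$ on $\mathbf R$. Such densities are bounded by $\phi/2$, and so $\phi\ge1$. Every unimodal density on $[-1,1]$ bounded by $\phi/2$ qualifies. The set $X$ and the functions $f_0,g_i$ are fixed before $C$ is drawn.

Order $X$ by nondecreasing $f_0$, breaking ties in a fixed way. A solution $x$ is a *record* if no earlier $y$ satisfies $f_i(y,C)\le f_i(x,C)$ for all $i=1,\dots,m$. The earliest solution realizing a given vector of the front is a record. Hence

$$|F(C)|\le\text{the number of records}.\tag{1}$$

A record remains a record in every subset of $X$ containing it.

We write $\|\cdot\|$ for the maximum norm of a vector or matrix, and $|\cdot|$ for cardinality or Lebesgue measure. Cubes in $\mathbf R^D$ are half-open and parallel to the axes.

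In Sections 3 and 4, $A$ denotes a positive constant depending only on $D$, which may change from line to line. The integer $s$ is at least a sufficiently large constant $s_0(D)$. A *standard instance* consists of:

- a linearly ordered set $X\subseteq\{-K,\dots,K\}^n$ with $nK\le s$ and $x_1=1$ for all $x\in X$;
- Borel functions $g_1,\dots,g_m$ and arbitrary offsets $o_x\in\mathbf R^D$;
- the random points $Y_x=o_x+Ux$, where $U$ is uniform on $[0,1]^{D\times n}$.

Here $g_i$ is applied to the $i$-th block of $Y_x$. In a standard instance $\|x\|_1\le s$ and $|X|\le4^s$. The density of $Y_x$ is at most 1, because $x_1=1$.

## 3. Approximate solutions under a shift of the right-hand side

We use the Fourier transform $\hat u(\xi)=\int u(z)e^{-2\pi i\xi\cdot z}\,dz$. Fix a real Schwartz function $\kappa$ on $\mathbf R^D$ with $\hat\kappa=1$ on $[-1,1]^D$. For a cutoff $\Omega>0$ and a bounded integrable Borel function $h$, put

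$$\mathcal Lh=h*\big(\Omega^D\kappa(\Omega\,\cdot)\big),\qquad\mathcal Hh=h-\mathcal Lh.$$

The transform of $\mathcal Hh$ vanishes for $\|\xi\|\le\Omega$. The operator $\mathcal H$ is convolution with a signed measure of total variation at most $A$, so $\|\mathcal Hh\|_2\le A\|h\|_2$. Also,

$$|\mathcal Lh(z+t)-\mathcal Lh(z)|\le A\Omega\|t\|\sup|h|,\qquad|\mathcal Lh|\le A\Omega^D\|h\|_1.\tag{2}$$

If $\int h=0$ and $h$ vanishes outside a cube of side $\delta$, then the mean value theorem applied to the kernel gives

$$|\mathcal Lh|\le A\delta\Omega^{D+1}\|h\|_1.\tag{3}$$

**LEMMA 1** *Let $p\le s$, and let $\mathcal A\subset\mathbf Z^p$ be a finite set with $a_1=1$ and $\|a\|\le T$ for all $a\in\mathcal A$. Let $G$ be uniform on $[0,1]^{D\times p}$. There are measures $\nu_a$ on $\mathbf R^D$, of mass at most $e$ and density at most $2^De$, such that*

$$\mathbf E\Big(\sum_{a\in\mathcal A}u_a(Ga)\Big)^2\le\sum_{a\in\mathcal A}\int u_a^2\,d\nu_a$$

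*for all real bounded integrable Borel functions $u_a$ whose transforms vanish for $\|\xi\|\le2Ts^4$.*

*Proof.* Put $\theta=s^{-2}$ and consider the Fejér kernel

$$\Phi(z)=s^4\left(\frac{\sin\pi s^4z}{\pi s^4z}\right)^2.$$

It has integral 1, its mass outside $[-\theta,\theta]$ is at most $\theta$, and its transform is supported in $[-s^4,s^4]$. Therefore

$$W_1=(1-\theta)^{-1}\mathbf 1_{[-\theta,1+\theta]}*\Phi$$

satisfies $\mathbf 1_{[0,1]}\le W_1\le2$ and $\int W_1\le1+6\theta$.

Let $W(G)=\prod_{i,j}W_1(G_{ij})$. This function majorizes the density of $G$, and $\int W\le(1+6\theta)^{Dp}\le e$. Let $\nu_a$ be the image of $W(G)\,dG$ under $G\mapsto Ga$. Integrating first over the first column shows that its density is at most $2^De$.

It remains to show that the cross terms vanish under $W$. If the transforms of $u_a,u_b$ are integrable, then

$$\int W(G)u_a(Ga)u_b(Gb)\,dG=\iint\hat u_a(\xi)\hat u_b(\zeta)\,\hat W(-\xi a^T-\zeta b^T)\,d\xi\,d\zeta.$$

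Suppose that $a_j\ne b_j$ and the last factor is nonzero. Columns $1$ and $j$ give $\|\xi+\zeta\|\le s^4$ and $\|a_j\xi+b_j\zeta\|\le s^4$. Since

$$(a_j-b_j)\xi=(a_j\xi+b_j\zeta)-b_j(\xi+\zeta),$$

we get $\|\xi\|\le2Ts^4$, and so $\hat u_a(\xi)=0$. Thus the integral is zero.

In general, convolve the functions with Gaussian densities of variance tending to zero. The measures $\nu_a$ are absolutely continuous, so dominated convergence applies. ■

For a standard instance, let $X_k$ consist of the first $k$ solutions, and put

$$N_k(B)=|\{x\in X_k:Y_x\in B\}|.$$

The next lemma says that a small shift of the target set is unlikely to increase this number abruptly, at any place in the order.

**LEMMA 2** *Let $q=9D$. For every standard instance, every bounded Borel set $B\subset\mathbf R^D$ and every $t$ with $\|t\|\le s^{-3q-8}$,*

$$\mathbf P\Big[\exists k:\ N_k(B+t)\ge\max\{s^{q^2},\,4N_k(B)\}\Big]\le s^{4-q(q-1)}.\tag{4}$$

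*Proof.* **Step 1: hashing.** Put $H=s^q$. Let $V$ be a $(q+1)\times n$ matrix, independent of $U$, with first row $(1,0,\dots,0)$ and all other entries independent and uniform on $\{1,\dots,H\}$. Call $Vx$ the *label* of $x$.

Two distinct solutions have equal labels with probability at most $H^{-q}$. The set $\mathcal A=VX$ satisfies the hypotheses of Lemma 1 with $T=sH$, and $|\mathcal A|\le(3sH)^q$.

Let $N_{k,a}$ count only the solutions with label $a$. For $\lambda$ a power of two between $1$ and $16\cdot4^s$, put

$$\Psi_{k,\lambda}=\sum_{a\in\mathcal A}\left(\min\Big\{1,\frac{N_{k,a}(B+t)}\lambda\Big\}-\min\Big\{1,\frac{N_{k,a}(B)}\lambda\Big\}\right).$$

There are at most $3s$ values of $\lambda$.

Fix $U$ in the event (4), and a corresponding $k$. Write $N=N_k(B+t)\ge H^q$ and choose $\lambda\in[8NH^{-q},16NH^{-q})$. For each of the $N$ solutions counted, the expected number of them having its label is at most $1+NH^{-q}\le\lambda/4$. This number therefore exceeds $\lambda$ with probability at most $1/4$.

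By Markov's inequality, with probability at least $1/2$ it exceeds $\lambda$ for at most half of the $N$ solutions. In that case

$$\Psi_{k,\lambda}\ge\frac N{2\lambda}-\frac N{4\lambda}>\frac{H^q}{64}.$$

Hence the probability in (4) is at most

$$2\,\mathbf P_{U,V}\Big[\max_{k,\lambda}\Psi_{k,\lambda}>H^q/64\Big].\tag{5}$$

**Step 2: moving the groups.** Fix $V$ and put $\eta=1/(s^2H)$. Let $G$ be uniform on $[0,1]^{D\times(q+1)}$, and let $U^0$ be independently uniform on $[-1/(Dn),1]^{D\times n}$.

The entries of $\eta GV$ lie in $[0,1/(Dn)]$. For each $G$, the matrix $U^0+\eta GV$ is thus uniform on a box of volume at most $e$ that contains $[0,1]^{D\times n}$. At the cost of a factor $e$ in (5), we may replace $U$ by $U^0+\eta GV$.

Fix $U^0$ and $\lambda$, and define

$$h_{k,a}(z)=\min\Big\{1,\ \lambda^{-1}\big|\{x\in X_k:\ Vx=a,\ o_x+U^0x+\eta z\in B\}\big|\Big\}.$$

These functions have bounded support, take values in $[0,1]$ and are nondecreasing in $k$. They do not depend on $G$, and

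$$\Psi_{k,\lambda}=\sum_a\big(h_{k,a}(Ga-t/\eta)-h_{k,a}(Ga)\big).$$

Split $h_{k,a}=\mathcal Lh_{k,a}+\mathcal Hh_{k,a}$ at the cutoff $\Omega=2s^5H$. By (2), the contribution of the first parts has absolute value at most

$$A(3sH)^q\,\Omega\,\|t\|/\eta\le AH^q/s\le H^q/128.\tag{6}$$

**Step 3: the high frequencies.** The remaining contribution is $\sum_au_{k,a}(Ga)$, where

$$u_{k,a}(z)=\mathcal Hh_{k,a}(z-t/\eta)-\mathcal Hh_{k,a}(z).$$

Put $X_0=\emptyset$ and $X_k=X$ for $k>|X|$. For a dyadic interval of integers $J=(k',k'']\subseteq(0,4^s]$, let $u_{J,a}=u_{k'',a}-u_{k',a}$.

Consider all such intervals of one length. The increments $h_{k'',a}-h_{k',a}$ are nonnegative and have sum at most 1. The functions $u_{J,a}$ are their convolutions with one signed measure of total variation at most $A$. Therefore $\sum_J|u_{J,a}|\le A$, and hence $\sum_Ju_{J,a}^2\le A$, everywhere. Lemma 1 gives

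$$\sum_J\mathbf E\Big(\sum_au_{J,a}(Ga)\Big)^2\le A|\mathcal A|.$$

There are $2s+1$ lengths, and each $(0,k]$ is a disjoint union of at most $2s+1$ dyadic intervals. By the Cauchy–Schwarz inequality,

$$\mathbf E\max_k\Big(\sum_au_{k,a}(Ga)\Big)^2\le As^2(3sH)^q.$$

Combine this with (6) and Chebyshev's inequality, and sum over $\lambda$. The quantity (5) is then at most

$$As^3(3sH)^qH^{-2q}\le As^{3+q-q^2}\le s^{4-q(q-1)}.\qquad■$$

## 4. The Pareto front for arbitrary criteria

For a standard instance and a cube $I$, let $\operatorname{rec}(I)$ be the number of records in the ordered set $\{x:Y_x\in I\}$. If $I$ is partitioned into cubes, then $\operatorname{rec}(I)$ is at most the sum of their record numbers.

**LEMMA 3** *For every standard instance and every unit cube $I$ we have $\mathbf E\operatorname{rec}(I)\le s^{145D^2}$.*

*Proof.* Fix $s$ and the block sizes. Let $\rho$ be the supremum of the expectation over all standard instances and unit cubes. Clearly $\rho\le4^s$. With $q=9D$, put

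$$\sigma=s^{-3q-10},\quad\delta=s^{-6D-6}\sigma,\quad\sigma'=s^{-2}\delta,\quad Q=(25s^{6D+7})^D,\quad M=Qs^{q^2}.$$

Fix an instance and a cube $I$ of side $\delta$. Let $I'$ and $I''$ be the concentric cubes of sides $\delta/2$ and $\delta/4$.

Round the entries of $U$ down to multiples of $\sigma$ and of $\sigma'$, obtaining $U'$ and $U''$. Note that $U''$ determines $U'$. The points $Y'_x=o_x+U'x$ and $Y''_x=o_x+U''x$ satisfy

$$\|Y_x-Y'_x\|\le s\sigma,\qquad\|Y_x-Y''_x\|\le\delta/s.$$

In particular,

$$Y_x\in I''\ \Longrightarrow\ Y''_x\in I'\ \Longrightarrow\ Y_x\in I.\tag{7}$$

Let $Z$ consist of the solutions for which $Y'_x$ is within distance $s\sigma$ of $I$. This set is determined by $U'$ and contains every $x$ with $Y_x\in I$. Let $Z_k$ consist of its first $k$ elements, with $Z_k=Z$ for $k>|Z|$. Let $\mathcal G$ be the event

$$|\{x\in Z_k:Y''_x\in I'\}|\ge\frac k{4Q}\quad\text{for all }M\le k\le|Z|.$$

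It is determined by $U''$.

**Step 1: the complement of $\mathcal G$.** Every $Y_x$ with $x\in Z$ lies in one of the cubes

$$I''+t,\qquad t\in(\delta/4)\mathbf Z^D,\quad\|t\|\le3s\sigma\le s^{-3q-8}.$$

There are at most $Q$ such cubes.

Suppose that $\mathcal G$ fails at $k$, and let $k^*$ be the position in $X$ of the last element of $Z_k$. By (7), $N_{k^*}(I'')<k/(4Q)$. For some $t$ as above, however, $N_{k^*}(I''+t)\ge k/Q\ge s^{q^2}$. Lemma 2 yields

$$\mathbf P(\mathcal G^c)\le Qs^{4-q(q-1)}.$$

Conditionally on $U''$, the points $Y_x/\sigma'$ form a standard instance, with new offsets and rescaled functions $g_i$. The cube $I/\sigma'$ consists of $(\delta/\sigma')^D$ unit cubes. Consequently,

$$\mathbf E\big[\operatorname{rec}(I)\mathbf 1_{\mathcal G^c}\big]\le Qs^{4-q(q-1)}(\delta/\sigma')^D\rho.\tag{8}$$

**Step 2: decomposing the criteria.** Write $I=I_1\times\dots\times I_m$ according to the blocks. Choose Borel sets

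$$I_i=S_{i,0}\supset S_{i,1}\supset\dots\supset S_{i,2s},\qquad|S_{i,j}|=2^{-j}|I_i|,$$

such that no value of $g_i$ on $S_{i,j}$ exceeds any of its values on $S_{i,j-1}\setminus S_{i,j}$. They are obtained by repeated splitting at a median, dividing a level set when necessary.

For $(j_1,\dots,j_m)\in\{1,\dots,2s\}^m$, put

$$S=\prod_iS_{i,j_i},\qquad S'=\prod_i(S_{i,j_i-1}\setminus S_{i,j_i}),\qquad\omega=\frac{|S|}{|I|}=\frac{|S'|}{|I|}.$$

The sets $S'$ cover $I$ except for a set of measure at most $m4^{-s}$. The expected number of points $Y_x$ in that exceptional set is at most $m$.

Every point of $S$ is at least as good as every point of $S'$ in all $m$ criteria. Let $k=2^lM<|Z|$, where $l\ge0$ is an integer. A record $x\in Z_{2k}\setminus Z_k$ with $Y_x\in S'$ can occur on $\mathcal G$ only if the event

$$\mathcal M=\mathcal G\cap\{Y_y\notin S\text{ for all }y\in Z_k\}$$

occurs. Let $N'=|\{x\in Z_{2k}:Y_x\in S'\}|$. We claim that

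$$\mathbf E[N'\mathbf 1_{\mathcal M}\mid U']\le AQ^2.\tag{9}$$

**Step 3: proof of (9).** In this step all probabilities are conditional on $U'$. Thus $Y_x=Y'_x+\sigma Gx$, with $G$ uniform on $[0,1]^{D\times n}$. Take the cutoff $\Omega=2s^5/\sigma$, so that $\delta\Omega=2s^{-6D-1}$.

If $\|h\|_2^2\le\omega|I|$, apply Lemma 1 with $T=s$ to the functions $u_x(z)=\mathcal Hh(Y'_x+\sigma z)$. For every $k'$ this gives

$$\mathbf E\Big(\sum_{x\in Z_{k'}}\mathcal Hh(Y_x)\Big)^2\le Ak'\sigma^{-D}\|h\|_2^2\le Ak'\omega.\tag{10}$$

First take $h=\mathbf 1_S-\omega\mathbf 1_I$. It has integral zero, $\|h\|_1\le2\omega|I|$ and $\|h\|_2^2\le\omega|I|$. By (3),

$$|\mathcal Lh|\le A\omega(\delta\Omega)^{D+1}\le A\omega s^{-6D^2-7D-1}\le\frac\omega{8Q}.$$

On $\mathcal M$, (7) implies $\sum_{x\in Z_k}h(Y_x)\le-k\omega/(4Q)$. Therefore $\sum_{x\in Z_k}\mathcal Hh(Y_x)\le-k\omega/(8Q)$ on $\mathcal M$, and (10) gives

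$$\mathbf P(\mathcal M)\le\frac{AQ^2}{k\omega}.$$

Next take $h=\mathbf 1_{S'}$. By (2), $|\mathcal Lh|\le A\omega$, so

$$N'\le Ak\omega+\Big|\sum_{x\in Z_{2k}}\mathcal Hh(Y_x)\Big|.$$

By (10) and the Cauchy–Schwarz inequality,

$$\mathbf E[N'\mathbf 1_{\mathcal M}]\le Ak\omega\,\mathbf P(\mathcal M)+\big(Ak\omega\,\mathbf P(\mathcal M)\big)^{1/2}\le AQ^2.$$

This proves (9).

**Step 4: the recursion.** There are at most $2s$ values of $k$ and $(2s)^m$ pairs $(S,S')$. The set $Z_M$ contributes at most $M$ records. Since $Q\le s^{6D^2+8D}$ and $M=Qs^{81D^2}$,

$$\mathbf E\big[\operatorname{rec}(I)\mathbf 1_{\mathcal G}\big]\le M+m+A(2s)^{m+1}Q^2\le2M.$$

Add (8), sum over the $\delta^{-D}$ small cubes in a unit cube, and take the supremum. We obtain

$$\rho\le2M\delta^{-D}+Qs^{4-q(q-1)}(\sigma')^{-D}\rho.$$

Here $\sigma'=s^{-33D-18}$, so the coefficient of $\rho$ on the right is at most $s^{-42D^2+35D+4}\le1/2$. As $\rho$ is finite,

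$$\rho\le4M\delta^{-D}\le4s^{120D^2+24D}\le s^{145D^2}.\qquad■$$

**THEOREM 1** *For every $D$ there is a constant $A_D$ with the following property. Let $X\subseteq\{-K,\dots,K\}^n$, let $f_0$ be arbitrary, and let $g_1,\dots,g_m$ be Borel functions. If $C$ is a $\phi$-perturbed $D\times n$ matrix with disjoint row blocks $C_1,\dots,C_m$, then*

$$\mathbf E|F(C)|\le\Gamma:=A_D\,\phi^D(nK)^{150D^2}.$$

*Proof.* Put $s=\max\{nK,s_0(D)\}$. Divide $[-1,1]$ into $\lceil2Dn\phi\rceil$ intervals of equal length $w$. On each interval, replace each entry density by its supremum there. The resulting step function has integral at most $1+w\phi\le1+1/(Dn)$.

The density of $C$ is therefore at most $e$ times a mixture of uniform densities on cubes of side $w$ in $[-1,1]^{D\times n}$. Up to this factor, we may assume that $C=C^0+wU$, with $C^0$ fixed and $U$ uniform on $[0,1]^{D\times n}$.

The zero solution contributes at most one record. Divide the other solutions into at most $2s$ classes, according to the position $j$ and the value $b$ of their first nonzero coordinate.

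Fix a class. Since $b$ is a nonzero integer, the fractional parts of the numbers $bU_{ij}$ are uniform and independent of their integer parts. Condition on the integer parts. Replace the $j$-th coordinate of every solution by 1 and move it to the first position. The points $Cx/w$ now form a standard instance, with rescaled functions $g_i$.

Since $\|Cx\|\le s$, these points lie in a fixed union of at most $(4Ds^2\phi)^D$ unit cubes. By (1) and Lemma 3,

$$\mathbf E|F(C)|\le1+2es\,(4Ds^2\phi)^Ds^{145D^2}\le\phi^Ds^{150D^2}.$$

It remains to take $A_D=s_0(D)^{150D^2}$. ■

Theorem 1 implies stability of the choice by aspiration levels. Suppose that $f_0$ is injective, and consider the problem

$$\min\{f_0(x):\ x\in X,\ f_i(x,C)\le t_i,\ i=1,\dots,m\}.\tag{11}$$

When it is feasible, its solution is the lexicographic minimizer of $(\max\{f_1,t_1\},\dots,\max\{f_m,t_m\},f_0)$.

**Corollary 1** *Under the hypotheses of Theorem 1, let $f_0$ be injective. Let $t$ be independent of $C$, each $t_i$ having density at most $\psi$. For every $\varepsilon>0$, the following holds with probability at least $1-2m\psi\varepsilon\Gamma$: the optimum of (11), or its infeasibility, is preserved under all changes of the numbers $f_i(x,C)-t_i$ by at most $\varepsilon$.*

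*Proof.* With the stated probability, no $t_i$ is within $\varepsilon$ of the $f_i$-coordinate of a vector of $F(C)$. Consider the relaxed problem with levels $t_i+\varepsilon$. Its feasible set contains that of every changed problem. If it has an optimum $x$, then $x$ is Pareto optimal, and so $f_i(x,C)<t_i-\varepsilon$ for all $i$. Hence $x$ is feasible and optimal in every changed problem. ■

**Corollary 2** *Suppose, in addition, that each $g_i$ is $L$-Lipschitz for the maximum norm, where $L>0$. For $0<\gamma<1$, with probability at least $1-\gamma$ the outcome of (11) is the same for all matrices $C+C'$ with $\|C'\|\le\gamma/(2m\psi LnK\Gamma)$.*

For example, $g_i$ may be the distance to any nonempty set of acceptable right-hand sides. This includes approximate systems of equations and of congruences.

## 5. Absolute values and norms

In this section every $g_i$ is a norm. Blocks with one row give the criteria $|C_ix|$. A heterogeneous system is included by adding a variable fixed at 1, in which case the right-hand side is also perturbed. A shorter argument now applies, and $D$ need not be fixed.

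Put $r_0=nK^2$ and $\varepsilon_0=1/(2DnK\phi)$. For $x\in X\setminus\{0\}$ with $r=x^Tx$, and for $0\le\varepsilon<1$, define

$$T_{x,\varepsilon}C=C-\frac\varepsilon r\,Cxx^T.$$

If $y\ne\pm x$ is an integer vector with $y^Ty\le r$, then $|x^Ty|\le r-1$. The triangle inequality gives

$$\begin{aligned}f_i(x,T_{x,\varepsilon}C)&=(1-\varepsilon)f_i(x,C),\\ f_i(y,T_{x,\varepsilon}C)&\ge f_i(y,C)-\varepsilon(1-1/r)f_i(x,C).\end{aligned}\tag{12}$$

**LEMMA 4** *If $C$ is $\phi$-perturbed, there is a measure $\mu$ of mass at most $e$ such that $\mathbf P[C\in\mathcal E]\le2\mu(T_{x,\varepsilon}\mathcal E)$ for all Borel sets $\mathcal E$, all $x\in X\setminus\{0\}$ and all $0\le\varepsilon\le\varepsilon_0$.*

*Proof.* Put $w=K\varepsilon_0$. Replace each entry density $p$ by $p^+(c)=\sup_{|c'-c|\le w}p(c')$. Its integral is at most $1+2w\phi=1+1/(Dn)$. Let $\mu$ have the product of these functions as its density.

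For $\|C\|\le1$, the map $T_{x,\varepsilon}$ changes each entry by at most $\varepsilon\|x\|_1\|x\|/r\le w$. So the density of $\mu$ at $T_{x,\varepsilon}C$ is at least the original density at $C$. The determinant of the map is $(1-\varepsilon)^D\ge1/2$, and a change of variables completes the proof. ■

**THEOREM 2** *Let the $g_i$ be norms and let $C$ be $\phi$-perturbed. With $\Lambda=1+\ln(nKD\phi|X|)$,*

$$\mathbf E|F(C)|\le6nK^2\big(4Dn^2K^3\phi\Lambda\big)^m.$$

*Proof.* Delete the later member of each pair $\pm x$, since it is not a record. Set the zero solution aside. Divide the rest into at most $r_0$ spheres $x^Tx=r$. Put $\alpha=\varepsilon_0/r_0$.

Fix a sphere and positive numbers $t_1,\dots,t_m$. Let $\mathcal E_x$ be the event that $x$ is a record and $t_i\le f_i(x,C)\le(1+\alpha)t_i$ for all $i$. By (12), at every matrix of $T_{x,\varepsilon_0}\mathcal E_x$ the solution $x$ is the earliest one in its sphere that satisfies

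$$f_i\le(1-\varepsilon_0+\alpha)t_i,\qquad i=1,\dots,m.$$

These sets of matrices are therefore disjoint for different $x$. By Lemma 4, the sum of $\mathbf P(\mathcal E_x)$ over the sphere is at most $2e$.

It remains to bound the range of the criteria. Let $b_i=\max\{g_i(v):\|v\|\le nK\}$, so that $f_i\le b_i$. A supporting functional $\ell$ at a maximizer satisfies $|\ell(v)|\le g_i(v)$ for all $v$, and $nK\|\ell\|_1=b_i$. For $x\ne0$, some entry of $C$ occurs in $\ell(C_ix)$ with a coefficient of absolute value at least $\|\ell\|_1/D$. Hence

$$\mathbf P[f_i(x,C)\le\theta b_i]\le\theta nKD\phi.$$

Take $\theta=1/(nKD\phi|X|)$. In expectation, at most $m$ nonzero solutions have such a small value of some criterion. Each range $[\theta b_i,b_i]$ is covered by at most $2\Lambda/\alpha$ intervals $[t,(1+\alpha)t]$. By (1),

$$\mathbf E|F(C)|\le1+m+2er_0(2\Lambda/\alpha)^m\le6r_0(2\Lambda/\alpha)^m.\qquad■$$

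We turn to the lexicographic minimization of $(f_1,\dots,f_m)$. Assume that $0\notin X$. Let $x^*$ minimize $f_1$, and put

$$v_1=f_1(x^*,C),\qquad v_2=\min\{f_1(y,C):y\in X,\ y\ne\pm x^*\}.$$

An empty minimum is $+\infty$.

**THEOREM 3** *Let $0\notin X$, let $g_1$ be a norm and let $C$ be $\phi$-perturbed. For every $\eta>0$,*

$$\mathbf P[v_2\le(1+\eta)v_1]\le66Dn^3K^5\phi\,\eta.$$

*Proof.* Put $u_0=3r_0\eta$. We may assume that $u_0\le\varepsilon_0$, since otherwise the bound exceeds 1. Keep one member of each pair $\pm x$. Almost surely all values of $f_1$ are positive. For $x\in X$ with $r=x^Tx$, define

$$\tau_x(C)=\min\left\{\frac{f_1(y,C)}{f_1(x,C)}:\ y\in X\setminus\{x\},\ y^Ty\le r\right\},\qquad\mathcal E_x=\{|\tau_x-1|\le\eta\}.$$

If $v_2\le(1+\eta)v_1$, then $\mathcal E_x$ occurs for whichever of the two best solutions has the larger Euclidean norm.

The invertible maps $T^u=T_{x,1-e^{-u}}$ satisfy $T^{u+u'}=T^uT^{u'}$. By (12),

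$$\tau_x(T^uC)-1+1/r\ge e^u\big(\tau_x(C)-1+1/r\big).$$

Since $r\eta\le1/6$, we have $e^{u_0}>(1+r\eta)/(1-r\eta)$. Thus $\tau_x>1+\eta$ on $T^u\mathcal E_x$ for all $u\ge u_0$.

Let $J=\lfloor\varepsilon_0/u_0\rfloor$. The sets $T^{ju_0}\mathcal E_x$, $j=1,\dots,J$, are then disjoint subsets of $\{\tau_x>1\}$. Lemma 4 gives

$$J\,\mathbf P(\mathcal E_x)\le2\mu\{\tau_x>1\}.$$

Within one sphere the sets $\{\tau_x>1\}$ are disjoint. Therefore

$$\sum_x\mathbf P(\mathcal E_x)\le\frac{2er_0}J\le\frac{12er_0^2\eta}{\varepsilon_0}\le66Dn^3K^5\phi\,\eta.\qquad■$$

This gives a quantitative form of the unalterability studied by Emelichev, Gurevsky and Kuzmin (2010).

**Corollary 3** *Let $0\notin X$, let $f_i=|C_ix|$ with one row per criterion, and let $C$ be $\phi$-perturbed. For $0<\gamma<1$, with probability at least $1-\gamma$ the lexicographic set is the same for all $C+C'$ with*

$$\|C'\|<\frac{\gamma\,v_1}{132\,mn^4K^6\phi}.$$

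*Proof.* Each value of $f_1$ changes by at most $nK\|C'\|$. The lexicographic set therefore remains $X\cap\{\pm x^*\}$ as long as $2nK\|C'\|<v_2-v_1$. Apply Theorem 3 with $D=m$ and $\eta=\gamma/(66mn^3K^5\phi)$. ■

## 6. Conclusions

For a $\phi$-perturbed matrix with a fixed number of rows, the expected Pareto front has size polynomial in $n$, $K$ and $\phi$, whatever Borel functions are applied to its disjoint row blocks. For norms, it is enough to fix the number of criteria.

We have not optimized the constant 150. Our proof does not decide whether the exponent of $nK$ can be made linear in $D$. It also does not cover arbitrary bounded densities, or matrices with entries that are fixed at zero.

**REMARK 1** *The results bound the size of the front and do not give an efficient algorithm for finding it. Minimizing the single criterion $|Cx|$ over $\{-1,1\}^n$ is already the number partitioning problem.*

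## 7. Examples

The first example shows that the power $\phi^D$ in Theorem 1 is optimal and that $D$ must be bounded.

**EXAMPLE 1** Let $n=Dl$, $X=\{0,1\}^n$ and $m=1$. Row $i$ of $C^0$ has entries $2^{-1},\dots,2^{-l}$ on the $i$-th group of $l$ variables, and zeros elsewhere. Add to every entry independent noise, uniform on $[0,2^{-l}/(2n)]$. The resulting matrix is $\phi$-perturbed with $\phi=4n2^l$.

Rounding $Cx$ down to multiples of $2^{-l}$ recovers $C^0x$, and hence $x$. For an injective $f_0$, we can therefore choose $g_1$ in advance so that $g_1(Cx)=-f_0(x)$. Then

$$|F(C)|=2^n=\big(\phi/(4n)\big)^D.$$

For fixed $D$ we have $n=O(\log\phi)$, so the exponent of $\phi$ cannot be lowered. The case $l=1$ excludes any bound polynomial in $n$, $\phi$ and $D$.

The next example concerns the other hypotheses.

**EXAMPLE 2** If two criteria may share a row $c$, take $|cx-n|$ and $|cx+n|$ on $\{0,1\}^n$. Their sum is $2n$, so the front almost surely has $2^n$ points. Thus disjointness of the blocks cannot be omitted.

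If $X=\{1,\dots,K\}$, $f_0(x)=-x$ and $f_1(x)=|cx|$, the front almost surely has $K$ points. Thus $K$ cannot be replaced by $\log K$.

The last example shows that the factor $v_1$ cannot be omitted from Corollary 3.

**EXAMPLE 3** Let $n\ge2$, $D=m=1$ and $X=\{-1,0,1\}^n\setminus\{0\}$. The $2^n$ subset sums of $C$ lie in an interval of length $n$. Three of them therefore lie within $\Delta=2n/(2^n-2)$ of one another. Three distinct Boolean vectors are affinely independent, so their differences include a solution $y$ that is not collinear with $x^*$ and satisfies $|Cy|\le\Delta$.

Changing one entry by at most $\Delta$ makes the residual of $y$ zero. An arbitrarily small further change keeps it zero and ensures that the residual of $x^*$ is nonzero. The lexicographic set can thus be altered by an exponentially small perturbation.
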